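# CADA Revisited: A Short Convergence Proof and a Necessary Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** CADA is a distributed version of Adam in which workers skip uploads and the server reuses stale stochastic gradients. Its main theorem, due to Chen, Guo, Sun and Yin, asserts an $\mathcal O(1/\sqrt K)$ rate for smooth nonconvex problems. This paper replaces their Lyapunov analysis with one deterministic inequality, obtained by summation by parts. The theorem cannot be proved exactly as stated, because it is false: both CADA rules fail on a one-dimensional convex problem with two samples. For unmodified CADA, we prove the claimed rate plus a selection-bias term that the original proof treats as zero. After adding error feedback to the uploaded vector, we prove the full rate under the original assumptions alone.

## 1 Introduction

Adaptive stochastic gradient methods such as Adam [10] and AMSGrad [13] are widely used to train large models. When the data are spread over many devices, uploading every gradient can cost more than computing it.

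We consider a server and workers $m\in\mathcal M:=\{1,\dots,M\}$ that solve
$$\min_{\theta\in\mathbb R^p}\ \mathcal L(\theta)=\frac1M\sum_{m\in\mathcal M}\mathcal L_m(\theta)\quad\text{with}\quad \mathcal L_m(\theta):=\mathbb E_{\xi_m}[\ell(\theta;\xi_m)].\tag{1}$$
In the CADA method of Chen, Guo, Sun and Yin [4], each worker uses a local test to decide whether to upload. Their main theorem states that, for smooth $\mathcal L$, unbiased bounded stochastic gradients, and a stepsize of order $1/\sqrt K$,
$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla\mathcal L(\theta^k)\|^2=\mathcal O\Big(\frac1{\sqrt K}\Big).\tag{2}$$
The argument in [4] uses six lemmas and a Lyapunov function with three families of weights.

*Our goal* is a short, self-contained proof of (2). Since (2) turns out to be false under the stated assumptions, either the statement or the algorithm must change. We prove both corrected versions with the same inequality.

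### 1.1 Related work

Two lines of work supply the ideas used here.

#### 1.1.1 SGD with adaptive gradients

**Auxiliary iterates.** The nonconvex analyses of AMSGrad in [6, 16] remove momentum through an extrapolated iterate. They control the changing learning rates by telescoping a monotone sequence, as we do.

**Summation by parts.** The simplest earlier treatment we know is that of Alacaoglu, Malitsky, Mertikopoulos and Cevher [1]. They write the gradient as the momentum plus a difference of momenta and then sum by parts. We borrow this identity. Their analysis does not involve stale gradients. Discarding a bounded telescoping term is also classical in stochastic approximation [2].

#### 1.1.2 Communication-efficient distributed optimization

**Lazy aggregation.** CADA descends from LAG [3] and takes its tests from LASG [5]. From [4] we keep the splitting (6) of the stale gradient and the idea of looking back $D$ iterations. We know of no other proof of (2) for CADA and of no earlier counterexample. In asynchronous SGD, it is known that data-dependent delays can bias training [7].

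**Error feedback.** Error feedback goes back to [14], and Stich and Karimireddy [15] used it as a common framework for delay and compression. It has been combined with compressed AMSGrad [12] and with sparsified LASG [8]. The closest precedent for our correction is LENA [9], whose workers accumulate an error vector and trigger their own uploads. We claim no novelty for that idea. Larger batches are another known way to control noise in upload tests [11].

### 1.2 Our approach

Let $g_m^k:=\nabla\ell(\theta^k;\xi_m^k)$ be the fresh stochastic gradients, with average $\bar g^k$. The server holds a vector $q_m^k$ for each worker and forms $\boldsymbol\nabla^k:=\frac1M\sum_m q_m^k$. Starting from $h^0=\hat v^0=0$, it runs
$$h^{k+1}=\beta_1h^k+(1-\beta_1)\boldsymbol\nabla^k,\tag{3a}$$
$$\hat v^{k+1}=\max\{\hat v^k,\ \beta_2\hat v^k+(1-\beta_2)(\boldsymbol\nabla^k)^2\},\tag{3b}$$
$$\theta^{k+1}=\theta^k-\alpha_kA_{k+1}h^{k+1},\qquad A_k:=\operatorname{diag}(\epsilon+\hat v^k)^{-1/2}.\tag{3c}$$
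Here $\beta_1,\beta_2\in[0,1)$ and $\epsilon>0$, and vector operations are entrywise.

The vector $A_k\nabla\mathcal L(\theta^k)$ varies slowly, because the steps are short and $A_k$ is monotone. When it is summed against the increments of a bounded sequence, the result is therefore negligible. Momentum, a time shift of $D$ steps, and error feedback each change $\boldsymbol\nabla^k$ by such an increment, so one estimate handles all three.

Our contributions are the following.

**c1)** We show that (2) can fail for both CADA rules, for every threshold, and we locate the invalid step in [4].

**c2)** We prove (2) for unmodified CADA up to an explicit bias term. If the invalid step is granted as a hypothesis, this term vanishes.

**c3)** We prove (2) under the original assumptions for CADA with error feedback. The tests, the server update and the message size stay the same.

## 2 CADA and Its Correction

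We first recall the two upload rules and explain why they are biased. We then describe the correction.

### 2.1 The bias of CADA with stochastic gradients

All workers upload at $k=0$, and $\theta^j:=\theta^0$ for $j<0$. For $k\ge1$, let $t<k$ be the time of worker $m$'s latest upload, and set
$$\zeta_m^k:=\nabla\ell(x';\xi_m^t)-\nabla\ell(x;\xi_m^k),\qquad s_m^k:=g_m^k-g_m^t+\zeta_m^k.\tag{4}$$
The rules differ only in the reference points $x$ and $x'$.

- **CADA1** takes $x$ to be the snapshot $\theta^{D\lfloor k/D\rfloor}$. The formulas in [4] take $x'=x$, while the stored vector in its pseudo-code corresponds to $x'=\theta^{D\lfloor t/D\rfloor}$. Our results cover both readings.
- **CADA2** takes $x=x'=\theta^t$, so that $s_m^k=\nabla\ell(\theta^k;\xi_m^k)-\nabla\ell(\theta^t;\xi_m^k)$.

Fix a threshold $c\ge0$ and integers $D,d_{\max}\ge1$. The worker stays silent, with $q_m^k=q_m^{k-1}$, if
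$$k-t<D\quad\text{and}\quad\|s_m^k\|^2\le\frac c{d_{\max}}\sum_{d=1}^{d_{\max}}\|\theta^{k+1-d}-\theta^{k-d}\|^2.\tag{5}$$
Otherwise it uploads, and $q_m^k=g_m^k$.

Let $\zeta^k$ and $s^k$ be the sums of $\zeta_m^k/M$ and $s_m^k/M$ over the silent workers. A silent worker has $q_m^k=g_m^t$, so (4) gives
$$\boldsymbol\nabla^k=\bar g^k-s^k+\zeta^k.\tag{6}$$
The first term is unbiased, and the test makes the second small. We measure the third by the **selection bias**
$$b^k:=\mathbb E[\zeta^{k+D}\mid\theta^k,\hat v^k].\tag{7}$$

**The gap in the original proof.** In the proof of the first supporting lemma of [4], the first display assigns conditional mean zero to $\nabla\ell(\theta^l;\xi_m^k)-\nabla\ell(\theta^l;\xi_m^t)$, given the iterates up to time $l\ge k-D$. The lemma is then applied with $\theta^l$ as the reference point, which would give $b^k=0$. But $t$ is chosen by looking at the samples, so $\xi_m^t$ need not be distributed like a fresh sample.

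No other argument can close this gap. Let $M=p=1$, let $\xi$ be uniform on $\{-1,+1\}$, and for $\lambda>0$ define
$$\ell'(\theta;-1)=-3,\qquad \ell'(\theta;+1)=3+\phi(\theta),\qquad\phi(\theta):=\max\{-1,\min\{1,\lambda\theta\}\}.\tag{8}$$
Both sample losses are convex and smooth, with derivatives bounded by $4$. Also $\mathcal L'=\phi/2$, so $\mathcal L$ is minimized at $0$. The problem thus meets the assumptions of the nonconvex theorem in [4], which we restate in Section 3.

**Proposition 1 (counterexample).** *Let $D=2$ and $\beta_1\le1/4$, with $\beta_2,\epsilon,c,d_{\max}$ arbitrary. Fix a sufficiently large $\lambda$ and any $\eta>0$. From any $\theta^0$, both CADA1 and CADA2 on (8) with $\alpha_k=\eta/\sqrt K$ satisfy*
$$\frac1K\sum_{k=0}^{K-1}\mathbb E|\mathcal L'(\theta^k)|^2\ \ge\ \frac14-\mathcal O\Big(\frac1{\sqrt K}\Big).$$

The value $1/4$ is the largest that $|\mathcal L'|^2$ can take. Near the minimizer, only the sample $+1$ has curvature, so only that sample triggers the test. Under CADA2 the server then holds it three quarters of the time instead of half, which pushes the iterate away. For CADA2, Section 8 extends the example to every $\beta_1<1$.

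### 2.2 Algorithm development of CADA-EF

In **CADA-EF**, each worker records the accumulated difference between the gradients it computed and the vectors the server used. With $e_m^0=0$, it sets
$$q_m^k=\begin{cases}g_m^k+e_m^k/D&\text{on an upload},\\ q_m^{k-1}&\text{otherwise},\end{cases}\qquad e_m^{k+1}=e_m^k+g_m^k-q_m^k.\tag{9}$$

> **Algorithm 1: CADA-EF.** For $k=0,1,\dots$:
> 1. The server sends $\theta^k$ to the workers.
> 2. Each worker computes $g_m^k$ and, if $k\ge1$, evaluates (5) with either rule.
> 3. Each worker applies (9). It uploads $q_m^k-q_m^{k-1}$, where $q_m^{-1}:=0$, if $k=0$ or (5) fails.
> 4. The server refreshes $\boldsymbol\nabla^k$ and applies (3).
>
> Deleting the term $e_m^k/D$ gives back CADA.

**The rationale of CADA-EF.** An uploaded vector may be used up to $D$ times. Dividing the error by $D$ prevents it from being repaid more than once.

**Computational and memory cost.** Each worker stores one additional vector. No additional gradients are computed, and an upload is still a single vector.

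## 3 Convergence Analysis of CADA

We work under the assumptions of [4], except that a lower bound on $\mathcal L$ replaces the existence of a minimizer.

**Assumption 1.** The gradient $\nabla\mathcal L$ is $L$-Lipschitz, and $\mathcal L^\star:=\inf\mathcal L>-\infty$.

**Assumption 2.** The samples $\xi_m^k$ are independent, with $\mathbb E[\nabla\ell(\theta;\xi_m^k)]=\nabla\mathcal L_m(\theta)$ and $\|\nabla\ell(\theta;\xi_m^k)\|\le\sigma_m$.

Put $\sigma:=\frac1M\sum_m\sigma_m$, so that $\|\nabla\mathcal L\|\le\sigma$. Put $\Delta_k:=\mathbb E[\mathcal L(\theta^k)]-\mathcal L^\star$.

### 3.1 Key steps of the analysis

Given bounds $G$ and $B$, define
$$a:=\frac1{\sqrt{\epsilon+G^2}},\qquad R:=\min\Big\{\frac G{\sqrt\epsilon},\sqrt{\frac p{1-\beta_2}}\Big\},\qquad U:=B+\frac G{1-\beta_1},$$
$$C_1:=\frac{LRU}{\sqrt\epsilon},\qquad C_2:=\frac{(p+1)\sigma U}{\sqrt\epsilon},\qquad C_0:=C_1+\frac{\sigma R(LD+\sqrt c)}{\sqrt\epsilon}.$$

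**Lemma 1.** *Run (3) with positive stepsizes and any vectors satisfying $\|\boldsymbol\nabla^k\|\le G$. Let $F$ have an $L$-Lipschitz gradient with $\|\nabla F\|\le\sigma$. Suppose that*
$$y^k=\boldsymbol\nabla^k+e^{k+1}-e^k\quad\text{and}\quad\|e^k\|\le B\quad\text{for all }k.$$
*Then there are numbers $r_k\in[0,C_2]$ such that*
$$\langle A_k\nabla F(\theta^k),y^k\rangle\le\frac{F(\theta^k)-F(\theta^{k+1})}{\alpha_k}+r_k-r_{k+1}+C_1\alpha_k.\tag{10}$$

Lemma 1 holds on each sample path, so $e^k$ may depend on future samples. We apply it with the following choices.

| Method | $y^k$ | $e^k$ | $G$ | $B$ |
|---|---|---|---|---|
| CADA | $\boldsymbol\nabla^{k+D}$ | $\sum_{j=0}^{D-1}\boldsymbol\nabla^{k+j}$ | $\sigma$ | $D\sigma$ |
| CADA-EF | $\bar g^k$ | $\frac1M\sum_me_m^k$ | $3\sigma$ | $2D\sigma$ |

Taking expectations gives a descent inequality like that of plain SGD.

**Lemma 2.** *Let Assumptions 1–2 hold, let the stepsizes be nonincreasing, and put $\bar\alpha_k:=\alpha_{\max\{k-d_{\max},0\}}$. For CADA1 and CADA2 there are numbers $\rho_k\in[0,C_2]$ such that*
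$$\frac a2\mathbb E\|\nabla\mathcal L(\theta^k)\|^2\le\frac{\Delta_k-\Delta_{k+1}}{\alpha_k}+\rho_k-\rho_{k+1}+C_0\bar\alpha_k+\frac{\mathbb E\|b^k\|^2}{2\sqrt\epsilon}.\tag{11}$$
*For CADA-EF, (11) holds without the last term.*

### 3.2 Main convergence results

**Theorem 1 (nonconvex).** *Let Assumptions 1–2 hold and let $\alpha_k=\eta/\sqrt K$ for any $\eta>0$.*

*(i) CADA1 and CADA2 satisfy*
$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla\mathcal L(\theta^k)\|^2\le\frac2a\Big(\frac{\Delta_0/\eta+C_0\eta}{\sqrt K}+\frac{C_2}K\Big)+\frac1{a\sqrt\epsilon\,K}\sum_{k=0}^{K-1}\mathbb E\|b^k\|^2.\tag{12}$$

*(ii) CADA-EF satisfies (12) without the last term, and hence satisfies (2).*

When $b^k=0$, part (i) is the full conclusion of [4]. The constants grow linearly in $D$, as they do there. The conditions $\beta_1<\sqrt{\beta_2}$ and $\alpha_k\le1/L$ are not needed. Proposition 1 shows that the bias term cannot be dropped in general.

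Part (i) also gives an unconditional guarantee for unmodified CADA2 with minibatches. With $n$ independent samples per batch, $\mathbb E\|b^k\|^2\le2(D-1)\sigma^2/n$ (Section 8), so (2) holds when $n\ge\sqrt K$.

Part (ii) never uses the test. It holds for any upload rule that leaves at most $D$ iterations from one upload to the next.

The same inequality covers the Polyak-Łojasiewicz (PL) case.

**Assumption 3.** For some $\mu>0$, the bound $\|\nabla\mathcal L(\theta)\|^2\ge2\mu(\mathcal L(\theta)-\mathcal L^\star)$ holds at all iterates.

**Theorem 2 (PL-condition).** *Let Assumptions 1–3 hold and let $\alpha_k=\gamma/(k+K_0)$, with $\gamma\ge2/(a\mu)$ and $K_0\ge1$. Then CADA-EF satisfies $\Delta_K=\mathcal O(1/K)$. So do CADA1 and CADA2, provided that $\mathbb E\|b^k\|^2=\mathcal O(1/k)$.*

The statement in [4] has $\gamma=2/\mu$, but its proof uses $\gamma=2\sqrt{\epsilon+\sigma^2/(1-\beta_2)}\big/(\mu(1-\beta_1))$. Our range for CADA contains the latter value.

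## 4 Conclusions

One summation by parts handles the momentum, the adaptive learning rates and the staleness in CADA. What remains is a selection bias, which can prevent convergence and which error feedback removes. Our results concern convergence per iteration. We have not measured how the correction affects the number of uploads in practice.

---

# Supplementary materials

Sections 5–7 prove both theorems, and Section 8 proves the counterexample and the minibatch bound. Throughout, $\mathcal F_k$ is the $\sigma$-algebra generated by the samples drawn before iteration $k$. It determines $\theta^k$, $h^k$ and $A_k$. For the analysis, the algorithm is continued beyond iteration $K$ with the same stepsize rule.

## 5 Proof of Lemma 1

The vector $h^{k+1}$ is a convex combination of $0,\boldsymbol\nabla^0,\dots,\boldsymbol\nabla^k$. By (3b), each $\hat v_i^k$ is nondecreasing in $k$, and $(1-\beta_2)\max_{j\le k}(\boldsymbol\nabla_i^j)^2\le\hat v_i^{k+1}\le G^2$. Hence
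$$\|h^k\|\le G,\qquad aI\preceq A_{k+1}\preceq A_k\preceq\epsilon^{-1/2}I,\qquad\|\theta^{k+1}-\theta^k\|\le R\alpha_k.\tag{13}$$
Define
$$w^k:=A_k\nabla F(\theta^k),\qquad u^k:=e^k+\frac{\beta_1}{1-\beta_1}h^k,\qquad\nu_k:=\operatorname{tr}(A_k-A_{k+1})\ge\|A_k-A_{k+1}\|.$$
Then $\|u^k\|\le U-G$, and (3a) gives
$$y^k=h^{k+1}+(u^{k+1}-u^k).$$

For the first summand, smoothness and (3c) give $F(\theta^{k+1})\le F(\theta^k)-\alpha_k\langle\nabla F(\theta^k),A_{k+1}h^{k+1}\rangle+\frac L2R^2\alpha_k^2$. Replacing $A_{k+1}$ by $A_k$ changes the inner product by at most $\sigma G\nu_k$, so
$$\langle w^k,h^{k+1}\rangle\le\frac{F(\theta^k)-F(\theta^{k+1})}{\alpha_k}+\frac L2R^2\alpha_k+\sigma G\nu_k.\tag{14}$$

For the second summand, (13) gives $\|w^k-w^{k+1}\|\le\sigma\nu_k+LR\alpha_k/\sqrt\epsilon$. Therefore
$$\langle w^k,u^{k+1}-u^k\rangle\le\langle w^{k+1},u^{k+1}\rangle-\langle w^k,u^k\rangle+(U-G)\Big(\sigma\nu_k+\frac{LR\alpha_k}{\sqrt\epsilon}\Big).\tag{15}$$

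Adding (14) and (15) and using $R\le G/\sqrt\epsilon$ yields (10) with
$$r_k:=\sigma U\operatorname{tr}A_k-\langle w^k,u^k\rangle.$$
Finally, $|\langle w^k,u^k\rangle|\le\sigma U\|A_k\|$ and $\|A_k\|\le\operatorname{tr}A_k\le p/\sqrt\epsilon$. Together with (13), these give $0\le r_k\le C_2$. ∎

## 6 Proof of Lemma 2

We apply Lemma 1 with $F=\mathcal L$ and set $\rho_k:=\mathbb E[r_k]$. It remains to verify each row of the table and to bound $\mathbb E\langle w^k,y^k\rangle$ from below.

**CADA.** The first row holds because $\|q_m^k\|\le\sigma_m$. By (6),
$$y^k=\bar g^{k+D}-s^{k+D}+\zeta^{k+D}.$$
The vector $w^k$ is a function of $(\theta^k,\hat v^k)$. Inside $\mathbb E\langle w^k,\cdot\rangle$, we may therefore replace $\zeta^{k+D}$ by $b^k$. Conditioning on $\mathcal F_{k+D}$, we may also replace $\bar g^{k+D}$ by $\nabla\mathcal L(\theta^{k+D})$. By (5) and (13),
$$\|s^{k+D}\|\le\sqrt c\,R\bar\alpha_k,\qquad\|\nabla\mathcal L(\theta^{k+D})-\nabla\mathcal L(\theta^k)\|\le LDR\bar\alpha_k,\qquad\|w^k\|\le\frac\sigma{\sqrt\epsilon}.$$
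Consequently,
$$\begin{aligned}\mathbb E\langle w^k,y^k\rangle&\ge\mathbb E\langle A_k\nabla\mathcal L(\theta^k),\nabla\mathcal L(\theta^k)+b^k\rangle-(C_0-C_1)\bar\alpha_k\\&\ge\frac a2\mathbb E\|\nabla\mathcal L(\theta^k)\|^2-\frac{\mathbb E\|b^k\|^2}{2\sqrt\epsilon}-(C_0-C_1)\bar\alpha_k.\end{aligned}$$
The last step uses $\langle Ax,x+b\rangle\ge\frac12\langle Ax,x\rangle-\frac12\langle Ab,b\rangle$ for $A\succeq0$. Combining this with (10) and $\alpha_k\le\bar\alpha_k$ gives (11).

**CADA-EF.** Averaging (9) over the workers gives $\bar g^k=\boldsymbol\nabla^k+e^{k+1}-e^k$. Suppose worker $m$ uploads at time $t$ and is silent at $t+1,\dots,t+j-1$, where $1\le j\le D$. Then
$$e_m^{t+j}=\Big(1-\frac jD\Big)e_m^t+\sum_{i=0}^{j-1}(g_m^{t+i}-g_m^t).$$
If $\|e_m^t\|\le2D\sigma_m$, the right side has norm at most $2(D-j)\sigma_m+2j\sigma_m=2D\sigma_m$. By induction, $\|e_m^k\|\le2D\sigma_m$ and $\|q_m^k\|\le3\sigma_m$ for all $k$, which verifies the second row. Conditioning on $\mathcal F_k$ gives
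$$\mathbb E\langle w^k,\bar g^k\rangle\ge a\,\mathbb E\|\nabla\mathcal L(\theta^k)\|^2,$$
and (10) completes the proof. ∎

## 7 Proofs of Theorems 1 and 2

**Theorem 1.** Sum (11) over $k=0,\dots,K-1$. Use $\Delta_K\ge0$ and $\rho_0-\rho_K\le C_2$, and multiply by $2/(aK)$. ∎

**Theorem 2.** Write $j=k+K_0$. By Assumption 3, the left side of (11) is at least $a\mu\Delta_k\ge2\Delta_k/\gamma$. Also $\bar\alpha_k\le(1+d_{\max})\gamma/j$. So for some constant $C$ independent of $k$,
$$j\Delta_{k+1}\le(j-2)\Delta_k+\gamma(\rho_k-\rho_{k+1})+C/j.$$
Multiply by $j-1\ge0$ and sum over $k<K$. The terms in $\Delta$ telescope, and
$$\sum_{k=0}^{K-1}(k+K_0-1)(\rho_k-\rho_{k+1})\le(K_0-1)\rho_0+\sum_{k=1}^{K-1}\rho_k\le(K+K_0-2)C_2.$$
Hence
$$(K+K_0-1)(K+K_0-2)\Delta_K\le(K_0-1)(K_0-2)\Delta_0+\gamma(K+K_0-2)C_2+CK,$$
which gives $\Delta_K=\mathcal O(1/K)$. ∎

## 8 Missing Derivations in Sections 2.1 and 3.2

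### 8.1 Proof of Proposition 1

Write $\alpha=\eta/\sqrt K$. Define $a$ and $R$ with $G=4$, and fix $\lambda>2R\sqrt c/a$.

**Step lengths.** Every stochastic gradient has absolute value in $[2,4]$. Thus $|h^{k+1}|\ge2(1-\beta_1)-4\beta_1\ge1/2$, and
$$a\alpha/2\le|\theta^{k+1}-\theta^k|\le R\alpha.$$
The threshold in (5) is at most $cR^2\alpha^2$. It is therefore exceeded whenever $|s^j|$ equals $\lambda$ times the length of some step. In this proof we drop the worker index and write $s^j$ for the tested vector.

**Upload times.** Fix $k$, condition on $\mathcal F_k$, and suppose that
$$|\theta^k|\le1/\lambda-14R\alpha.\tag{16}$$
Then $\theta^k,\dots,\theta^{k+14}$ lie in $[-1/\lambda,1/\lambda]$. On this interval, $\ell'(\cdot;+1)$ has slope $\lambda$ and $\ell'(\cdot;-1)$ is constant. For $k+2\le j\le k+14$ we claim:

- **(P1)** If the worker is silent at $j-1$, it uploads at $j$.
- **(P2)** If it uploads at $j-1$, it uploads at $j$ exactly when $\xi^j=+1$. The one exception is CADA1 at even $j$, where the condition is $\xi^{j-1}=+1$.

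Property (P1) holds because $D=2$. For (P2), evaluate (4) with $t=j-1$. For CADA2, and for CADA1 at odd $j$,
$$s^j=\ell'(\theta^j;\xi^j)-\ell'(\theta^{j-1};\xi^j).$$
For CADA1 at even $j$,
$$s^j=\ell'(x';\xi^{j-1})-\ell'(\theta^{j-1};\xi^{j-1}),\qquad x'\in\{\theta^j,\theta^{j-2}\}.$$
In each case $|s^j|$ is zero if the sample is $-1$, and is $\lambda$ times a step length if the sample is $+1$. This proves (P2).

**The retained sample.** Let $\hat\xi^j$ be the sample behind $\boldsymbol\nabla^j$. Let $\pi$ be the average of $\mathbb P(\hat\xi^j=+1\mid\mathcal F_k)$ over $j\in\{k+13,k+14\}$.

For CADA2, (P1) and (P2) give $\hat\xi^j=\max\{\xi^{j-1},\xi^j\}$ at these times, so $\pi=3/4$.

For CADA1, let $j\in[k+12,k+14]$ be even. Silence at $j$ requires an upload at $j-1$ with $\xi^{j-1}=-1$. By (P2), this in turn requires silence at $j-2$. Repeating the argument gives
$$\xi^{j-1}=\xi^{j-3}=\dots=\xi^{j-11}=-1.$$
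So the worker uploads at $j$ with conditional probability at least $63/64$. This event is determined by $\mathcal F_j$. On it, $\hat\xi^j=\xi^j$, and also $\hat\xi^{j+1}=\max\{\xi^j,\xi^{j+1}\}$ if $j<k+14$. One of $k+13$ and $k+14$ is even and the other is odd, so
$$\pi\ge\frac{63}{64}\cdot\frac12\Big(\frac12+\frac34\Big)=\frac{315}{512}.$$

Now $\boldsymbol\nabla^j\ge2$ when $\hat\xi^j=+1$, and $\boldsymbol\nabla^j=-3$ otherwise. Set $y^k:=\frac12(\boldsymbol\nabla^{k+13}+\boldsymbol\nabla^{k+14})$. Under (16), both rules satisfy
$$\mathbb E[y^k\mid\mathcal F_k]\ge5\pi-3\ge\frac{39}{512}>\frac1{16}.\tag{17}$$

**Time spent near the minimizer.** Let $F(\theta):=\int_{-\infty}^\theta(1-\phi(x)^2)\,dx$. Then $F$ is bounded, and $F'$ is $2\lambda$-Lipschitz with values in $[0,1]$. Moreover, $F'$ vanishes for $|\theta|\ge1/\lambda$.

If (16) fails, then $F'(\theta^k)\le28\lambda R\alpha$. Since $|A_ky^k|\le4/\sqrt\epsilon$, this and (17) show that in all cases
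$$\mathbb E[A_kF'(\theta^k)y^k\mid\mathcal F_k]\ge\frac a{16}F'(\theta^k)-C\alpha,$$
where $C$ does not depend on $k$ or $K$.

Lemma 1 applies to this $F$ and $y^k$, with the bounded sequence $e^k=\sum_{i=0}^{12}\boldsymbol\nabla^{k+i}+\frac12\boldsymbol\nabla^{k+13}$. Summing (10) and taking expectations gives
$$\sum_{k=0}^{K-1}\mathbb E[F'(\theta^k)]=\mathcal O(1/\alpha+1+\alpha K)=\mathcal O(\sqrt K).$$
The proposition follows because $|\mathcal L'|^2=(1-F')/4$. ∎

**Arbitrary momentum.** Consider CADA2 with $D=2$, $d_{\max}=1$, $\lambda>\sqrt c$ and any $\beta_1<1$. Give each sample an independent component $z$, uniform on $[-1/2,1/2]$, and add $z$ to $\ell'$. This leaves $\mathcal L$ unchanged, and $z$ cancels in $s^j$.

After an upload at $j-1$, the momentum $h^j$ is almost surely nonzero, so $\theta^j\ne\theta^{j-1}$ and (P2) still holds. The lower bound in (17) becomes $5\cdot\frac34-3-\frac12=\frac14$. The rest of the proof applies with $G=9/2$.

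### 8.2 The minibatch bound for CADA2

Suppose each stochastic gradient averages $n$ independent samples that satisfy Assumption 2. If worker $m$ is silent at a time $k\ge D$, then $k-D<t<k$, and so
$$\|\zeta_m^k\|^2\le\sum_{j=k-D+1}^{k-1}\|\nabla\ell(\theta^j;\xi_m^j)-\nabla\ell(\theta^j;\xi_m^k)\|^2.$$
Each index $j$ in this sum is deterministic, and $\theta^j$ is independent of both batches. Each term therefore has expectation at most $2\sigma_m^2/n$. The inequalities of Jensen and Minkowski now give
$$\mathbb E\|b^k\|^2\le\mathbb E\|\zeta^{k+D}\|^2\le\frac{2(D-1)\sigma^2}n.\qquad∎$$

## References

[1] A. Alacaoglu, Y. Malitsky, P. Mertikopoulos, and V. Cevher. A new regret analysis for Adam-type algorithms. *ICML*, 2020. arXiv:2003.09729.

[2] A. Benveniste, M. Métivier, and P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

[3] T. Chen, G. Giannakis, T. Sun, and W. Yin. LAG: Lazily aggregated gradient for communication-efficient distributed learning. *NeurIPS*, 2018.

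[4] T. Chen, Z. Guo, Y. Sun, and W. Yin. CADA: Communication-adaptive distributed Adam. arXiv:2012.15469, 2020; *AISTATS*, 2021. Our comments refer to the arXiv version.

[5] T. Chen, Y. Sun, and W. Yin. LASG: Lazily aggregated stochastic gradients for communication-efficient distributed learning. arXiv:2002.11360, 2020.

[6] X. Chen, S. Liu, R. Sun, and M. Hong. On the convergence of a class of Adam-type algorithms for non-convex optimization. *ICLR*, 2019.

[7] T. Dahan, R. Reshef, S. Goldstein, and K. Y. Levy. Bringing order to asynchronous SGD: Towards optimality under data-dependent delays with momentum. arXiv:2605.02043, 2026.

[8] X. Deng, D. Li, T. Sun, and X. Lu. Communication-efficient distributed learning via sparse and adaptive stochastic gradient. arXiv:2112.04088, 2021.

[9] H. S. Ghadikolaei, S. Stich, and M. Jaggi. LENA: Communication-efficient distributed learning with self-triggered gradient uploads. *AISTATS*, 2021.

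[10] D. P. Kingma and J. Ba. Adam: A method for stochastic optimization. arXiv:1412.6980, 2014.

[11] W. Li et al. Communication-censored distributed stochastic gradient descent. arXiv preprint, 2019.

[12] X. Li, B. Karimi, and P. Li. On distributed adaptive optimization with gradient compression. *ICLR*, 2022. arXiv:2205.05632.

[13] S. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.

[14] F. Seide, H. Fu, J. Droppo, G. Li, and D. Yu. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. *Interspeech*, 2014.

[15] S. U. Stich and S. P. Karimireddy. The error-feedback framework: Better rates for SGD with delayed gradients and compressed communication. arXiv:1909.05350, 2019.

[16] D. Zhou et al. On the convergence of adaptive gradient methods for nonconvex optimization. arXiv:1808.05671, 2018.
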